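\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}
\newcommand{\WKL}[3]{D_{{\rm KL},#1}(#2\,\|\,#3)}
\newcommand{\SKL}[2]{\WKL{1/2}{#1}{#2}}
\newcommand{\GC}{\mathrm{GCorr}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Contraction Theorem for\\
Coordinate Ascent Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate ascent variational inference (CAVI) is the usual way to compute a
mean-field approximation to a posterior distribution. Bhattacharya, Pati and
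Yang proved that two-block parallel CAVI contracts the symmetrized
Kullback--Leibler divergence to the optimum by the factor $\GC^2/4$, where
$\GC$ is their generalized correlation between the blocks. In this paper, we
prove their theorem in a few lines, with the same hypothesis and the same
constant. Subtracting the logarithms of two update formulas shows that the
error after an update is exactly half of the interaction term. The
arithmetic--geometric mean inequality shows that the infimum over weights
defining $\GC$ is always attained at $1/2$. The theorem is immediate from these
two facts, and no calculus on function spaces is needed. The local, randomized,
sequential and multi-block contraction bounds follow as well.
\end{abstract}

\section{Introduction}
Mean-field variational inference replaces an intractable distribution by the
product distribution closest to it in Kullback--Leibler (KL) divergence. The
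coordinate ascent (CAVI) algorithm searches for this product by repeatedly
replacing a factor with the best response to the other factors; see
\cite[Chapter 10]{bishop} and \cite{blei} for introductions.

A general convergence rate for two-block CAVI was obtained by Bhattacharya, Pati
and Yang \cite{bpy}. They defined an interaction term $\Delta_n$ and a
generalized correlation $\GC(\pi_n)$ for a target $\pi_n$, and showed that
$\GC(\pi_n)<2$ forces contraction in the symmetrized KL divergence. Their theory
has been applied to Bayesian principal component analysis in \cite{datta}. Other
general results concern log-concave targets \cite{arnese,lavenant}. More
recently, Caprio, Corenflos and Power \cite{caprio} gave a short proof of
Wasserstein contraction under Fisher-smoothness and transportation-information
inequalities. They work directly with the update maps and their fixed points, as
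we do, but their hypotheses and conclusion differ from those of \cite{bpy}.

The only earlier proof of the generalized correlation theorem that we know is
the original one.\footnote{Theorem numbers and comparisons refer to the June
2023 arXiv version of \cite{bpy}.} It regards the objective as a functional on
$L^2$ and computes its full and partial first variations. It then combines a
first-order optimality condition, a Bregman identity and an expansion of the
objective about its minimizer to bound the error of an update by $\Delta_n$.
Finally, it applies Young's inequality twice per block to divergences carrying a
weight $\alpha$, and optimizes over $\alpha$.

In this article, we replace the variational part of that argument by one
subtraction (Lemma~\ref{lem:identity}), which also turns its inequality into an
identity. We then show that the weight can be discarded
(Lemma~\ref{lem:half}). If $b$ is the error of one block and $a$ is the error of
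the best response to it, all that remains of the proof is
\[
2a=\Delta_n\le \GC(\pi_n)\sqrt{ab}.
\]
The theorem, its definitions, and the plan of controlling one update through
$\Delta_n$ belong to \cite{bpy}. The cancellation of normalizing constants in
the symmetrized KL divergence of Jeffreys \cite{jeffreys} is also a familiar
device. It underlies the exact generalization error formula for the Gibbs
algorithm in \cite{aminian}, and its exponential family form appears in the
examples of \cite{bpy}. Our contribution is Lemma~\ref{lem:half}, together with
the observation that this cancellation proves the general theorem.

Section~\ref{sec:background} fixes notation and recalls the algorithm.
Section~\ref{sec:two} states the two-block results, Section~\ref{sec:example}
illustrates them, and Section~\ref{sec:many} treats more blocks. The proofs are
collected in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} has
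closing comments.

\section{Preliminary Background}\label{sec:background}
We need only the definition of the KL divergence and the closed form of a CAVI
update.

\subsection{Notation}
Densities are taken with respect to fixed $\sigma$-finite measures and are
identified when equal almost everywhere. We set $0\cdot(\pm\infty)=0$. Let
$\KL{q}{p}=\int q\log(q/p)\in[0,\infty]$, and for $\alpha\in[0,1]$ let
\[
\WKL{\alpha}{q}{p}=\alpha\,\KL{q}{p}+(1-\alpha)\,\KL{p}{q}.
\]
These divergences vanish only when $q=p$, and they add over the factors of
product densities. In the symmetric case,
\begin{equation}\label{eq:jeffreys}
2\,\SKL{q}{p}=\int_{\{q+p>0\}}(q-p)\log\frac{q}{p}.
\end{equation}

\subsection{Mean-field approximation and the CAVI updates}
Let $\pi_n$ be a density on $\X_1\times\cdots\times\X_d$. The mean-field problem
is to minimize $F(q)=\KL{q}{\pi_n}$ over products
$q=q_1\otimes\cdots\otimes q_d$. Write $q_{-j}=\otimes_{k\ne j}q_k$. The CAVI
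update of block $j$ is the density
\begin{equation}\label{eq:update}
T_jq_{-j}=\frac1Z\exp\Big(\int_{\X_{-j}}q_{-j}\log\pi_n\Big),
\end{equation}
where $Z=Z_j(q_{-j})\in(0,\infty)$ is the normalizing constant. To recall why,
substitute $\int q_{-j}\log\pi_n=\log T_jq_{-j}+\log Z$ in the definition of
$F$. For any density $\rho$ on $\X_j$, this gives
$F(\rho\otimes q_{-j})=\KL{\rho}{T_jq_{-j}}+\int q_{-j}\log q_{-j}-\log Z$, and
hence
\begin{equation}\label{eq:gibbs}
F(\rho\otimes q_{-j})=F(T_jq_{-j}\otimes q_{-j})+\KL{\rho}{T_jq_{-j}}.
\end{equation}
So $T_jq_{-j}$ is the unique minimizer over $\rho$. In particular, a global
minimizer $q^\star$ of the mean-field problem, which we fix from now on,
satisfies
\begin{equation}\label{eq:fixed}
q_j^\star=T_jq_{-j}^\star,\qquad j=1,\ldots,d.
\end{equation}

The \emph{parallel} algorithm sets $q_j^{(t+1)}=T_jq_{-j}^{(t)}$ for all $j$ at
once. A step of the \emph{sequential} algorithm applies $T_1,\ldots,T_d$ in
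turn, each to the latest factors. A step of the \emph{randomized} algorithm
updates a single block, drawn uniformly and independently of the past.

\section{Convergence analysis with two blocks}\label{sec:two}
Let $d=2$. We first state the identity for a single update, and then the global
and local contraction results.

\subsection{Preliminaries}\label{sec:prelim}
Let $\Q_j$ be a family of densities on $\X_j$ that contains $q_j^\star$ and the
iterates $q_j^{(t)}$. It may be the whole variational family, or a subfamily
preserved by the updates as in \cite[Remark 2]{bpy}. For $q_j\in\Q_j$, the
interaction term of \cite{bpy} is
\begin{equation}\label{eq:delta}
\Delta_n(q_1,q_2)=\int(q_1-q_1^\star)\otimes(q_2-q_2^\star)\,\log\pi_n.
\end{equation}
As in \cite{bpy}, these objects are understood to be well defined: the updates
are given by \eqref{eq:update}, the entropy in the derivation of
\eqref{eq:gibbs} is finite, and \eqref{eq:delta} is a finite Lebesgue integral.
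The target need not be smooth or everywhere positive, and divergences may be
infinite.

\begin{lemma}[Error of one update]\label{lem:identity}
Let $q_1\in\Q_1$, $q_2\in\Q_2$ and $j\in\{1,2\}$. If $q_j=T_jq_{-j}$, then
\[
2\,\SKL{q_j}{q_j^\star}=\Delta_n(q_1,q_2).
\]
In particular, this divergence is finite.
\end{lemma}

The inequality ``$\le$'' is the main intermediate step of the proof in
\cite[Section 6.2]{bpy}.

\subsection{Global convergence}
For $q_j\in\Q_j\setminus\{q_j^\star\}$ and $\alpha\in[0,1]$, consider the ratio
\[
R_\alpha(q_1,q_2)=\frac{|\Delta_n(q_1,q_2)|}
{\sqrt{\WKL{\alpha}{q_1}{q_1^\star}\;\WKL{1-\alpha}{q_2}{q_2^\star}}},
\]
which is zero when the denominator is infinite. The generalized correlations of
\cite{bpy} are
\begin{equation}\label{eq:gcorr}
\begin{aligned}
\GC_\alpha(\pi_n)&=\sup_{q_j\in\Q_j\setminus\{q_j^\star\}}R_\alpha(q_1,q_2),\\
\GC(\pi_n)&=\inf_{\alpha\in[0,1]}
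\max\big\{\GC_\alpha(\pi_n),\,\GC_{1-\alpha}(\pi_n)\big\}.
\end{aligned}
\end{equation}
The infimum can be evaluated once and for all.

\begin{lemma}[The symmetric weight is optimal]\label{lem:half}
For any families $\Q_1$ and $\Q_2$, one has $\GC(\pi_n)=\GC_{1/2}(\pi_n)$.
\end{lemma}

The two lemmas give the main result, which is Theorem 1 of \cite{bpy}.

\begin{theorem}[Bhattacharya, Pati and Yang]\label{thm:main}
Assume $0<\GC(\pi_n)<2$, and put $\kappa_n=\GC^2(\pi_n)/4\in(0,1)$. From every
starting point $q^{(0)}=q_1^{(0)}\otimes q_2^{(0)}$, the parallel {\rm CAVI}
iterates obey
\[
\SKL{q^{(t+1)}}{q^\star}\le\kappa_n\,\SKL{q^{(t)}}{q^\star},\qquad t\ge0.
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:half}, the ``asymmetric KL condition'' of \cite{bpy}, which
bounds $\GC_0$ and $\GC_1$, implies the ``symmetric KL condition'', which bounds
$\GC_{1/2}$, with the same constant. Thus nothing is lost by working only with
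$\GC_{1/2}$, as is done in \cite{datta}.
\end{remark}

\subsection{Local convergence and other updating schemes}
For $r_0>0$, let $\GC(\pi_n;r_0)$ be given by \eqref{eq:gcorr} with each $\Q_j$
replaced by $\Q_j^\star(r_0)=\{q_j\in\Q_j:\KL{q_j^\star}{q_j}\le r_0\}$. The
symmetrized KL contraction bounds in Theorems 2--4 of \cite{bpy} need only one
additional step.

\begin{corollary}[Local contraction]\label{cor:local}
Assume $\kappa_n:=\GC^2(\pi_n;r_0)/4\in(0,1)$ and
$\SKL{q_j^{(0)}}{q_j^\star}\le r_0/2$ for $j=1,2$. Then the errors
$e_t=\SKL{q^{(t)}}{q^\star}$ satisfy, for all $t\ge0$,
\begin{itemize}
\item[(i)] $e_{t+1}\le\kappa_ne_t$ for the parallel algorithm;
\item[(ii)] $\mathbb E[e_{t+1}\mid q^{(0)},\ldots,q^{(t)}]
\le\frac12(1+\kappa_n)e_t$ for the randomized algorithm;
\item[(iii)] $e_{t+1}\le\kappa_n^2e_t$ for the sequential algorithm started with
$q_2^{(0)}=T_2q_1^{(0)}$. In this case the initial condition is needed only for
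$j=1$.
\end{itemize}
\end{corollary}

\section{An example}\label{sec:example}
We trace the argument through a case of \cite[Proposition 1]{bpy}, where it
loses nothing.

\medskip\noindent{\bf Bivariate Gaussian target.}
Let $\pi_n(u_1,u_2)\propto\exp\{-(u_1^2+u_2^2)/2-c\,u_1u_2\}$ with $0<|c|<1$,
and take $\Q_j=\{N(m,1):m\in\mathbb R\}$. Here $q_j^\star=N(0,1)$ and
$T_jN(m,1)=N(-cm,1)$. For $q_j=N(m_j,1)$,
\[
\Delta_n(q_1,q_2)=-c\,m_1m_2,\qquad \SKL{q_j}{q_j^\star}=m_j^2/2.
\]
When $m_1=-cm_2$, both sides of Lemma~\ref{lem:identity} equal $c^2m_2^2$.
Lemma~\ref{lem:half} gives $\GC(\pi_n)=2|c|$, so $\kappa_n=c^2$ and
Theorem~\ref{thm:main} holds with equality at every step.

\section{More than two blocks}\label{sec:many}
For $d\ge2$, let $\GC^{(j)}(\pi_n)$ be the quantity \eqref{eq:gcorr} for the
split $\X_j\times\X_{-j}$, with the second family consisting of the products
$\otimes_{k\ne j}q_k$, $q_k\in\Q_k$. Let $G=\max_j\GC^{(j)}(\pi_n)$ be the
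$d$-block generalized correlation of \cite{bpy}. The same proof recovers
Theorem 6 of that paper.

\begin{corollary}[Parallel CAVI with $d$ blocks]\label{cor:many}
If $0<G<2/\sqrt{d-1}$, then from every starting point the parallel iterates obey
\[
\SKL{q^{(t+1)}}{q^\star}\le\frac{(d-1)G^2}{4}\,\SKL{q^{(t)}}{q^\star},
\qquad t\ge0.
\]
\end{corollary}

\section{Proofs of main results}\label{sec:proofs}
The first three subsections form the complete proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:identity}}
By symmetry, take $j=1$. Subtracting the logarithms of $q_1=T_1q_2$ and
$q_1^\star=T_1q_2^\star$ gives, for a finite constant $C$,
\[
\int_{\X_2}(q_2-q_2^\star)\log\pi_n=\log\frac{q_1}{q_1^\star}+C
\qquad\text{on }\{q_1+q_1^\star>0\}.
\]
The subtraction is legitimate because at least one of the two logarithms is
finite on this set. Multiply by $q_1-q_1^\star$, which vanishes off the set, and
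integrate over $\X_1$. The left side becomes $\Delta_n(q_1,q_2)$ by Fubini's
theorem. The right side becomes $2\SKL{q_1}{q_1^\star}$ by \eqref{eq:jeffreys},
since $\int(q_1-q_1^\star)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:half}}
The numbers $\WKL{\alpha}{q_j}{q_j^\star}$ and $\WKL{1-\alpha}{q_j}{q_j^\star}$
have arithmetic mean $\SKL{q_j}{q_j^\star}$, which therefore bounds their
geometric mean. Using this for $j=1,2$ gives
\[
R_{1/2}(q_1,q_2)\le\sqrt{R_\alpha(q_1,q_2)\,R_{1-\alpha}(q_1,q_2)}
\le\max\big\{\GC_\alpha(\pi_n),\,\GC_{1-\alpha}(\pi_n)\big\};
\]
if any of the divergences is infinite, the left side is zero. Hence the maximum
is at least $\GC_{1/2}(\pi_n)$ for every $\alpha$, with equality at
$\alpha=1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $q_2=q_2^{(t)}$ and $q_1=T_1q_2=q_1^{(t+1)}$. We claim that
\begin{equation}\label{eq:onestep}
a\le\kappa_nb,\qquad\text{where }a=\SKL{q_1}{q_1^\star},\quad
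b=\SKL{q_2}{q_2^\star}.
\end{equation}
This is trivial if $a=0$ or $b=\infty$. Otherwise $q_1\ne q_1^\star$, so
$q_2\ne q_2^\star$ by \eqref{eq:fixed}. The two lemmas give $a<\infty$ and
\[
2a=\Delta_n(q_1,q_2)\le\GC(\pi_n)\sqrt{ab}.
\]
Squaring and dividing by $4a$ proves \eqref{eq:onestep}. Adding the same bound
with the blocks interchanged proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:local}}
Suppose $\SKL{q_2}{q_2^\star}\le r_0/2$, so that both KL divergences between
$q_2$ and $q_2^\star$ are at most $r_0$, and let $q_1=T_1q_2$. Following
\cite{bpy}, we check that $q_1\in\Q_1^\star(r_0)$. Applying \eqref{eq:gibbs}
once in each block,
\[
F(q_1\otimes q_2)+\KL{q_1^\star}{q_1}=F(q_1^\star\otimes q_2)
=F(q^\star)+\KL{q_2}{q_2^\star}.
\]
Since $F(q_1\otimes q_2)\ge F(q^\star)$, we get $\KL{q_1^\star}{q_1}\le r_0$.
Thus $q_j\in\Q_j^\star(r_0)$ for $j=1,2$, and the proof of \eqref{eq:onestep}
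applies with these families. The same holds with the blocks interchanged. By
induction, under any order of updates, both block errors stay at most $r_0/2$,
and an updated block has error at most $\kappa_n$ times that of the other block.
When $q_2^{(0)}=T_2q_1^{(0)}$, this also derives the initial condition for $j=2$
from that for $j=1$.

Write $a_t$ and $b_t$ for the errors of blocks 1 and 2, so that $e_t=a_t+b_t$.
In case (i), $e_{t+1}\le\kappa_nb_t+\kappa_na_t$. In case (ii), $e_{t+1}$ is at
most $(1+\kappa_n)b_t$ or $(1+\kappa_n)a_t$ according to which block is drawn,
and each block has probability $1/2$. In case (iii),
$a_{t+1}\le\kappa_nb_t\le\kappa_n^2a_t$ and
$b_{t+1}\le\kappa_na_{t+1}\le\kappa_n^2b_t$. \qed

\subsection{Proof of Corollary~\ref{cor:many}}
The proof of \eqref{eq:onestep} uses \eqref{eq:fixed} only for the block being
updated. It therefore applies to block $j$ in the split $\X_j\times\X_{-j}$, and
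yields
\[
\SKL{q_j^{(t+1)}}{q_j^\star}\le\frac{G^2}{4}\sum_{k\ne j}
\SKL{q_k^{(t)}}{q_k^\star}.
\]
Sum over $j$; each $k$ appears $d-1$ times on the right. \qed

\section{Discussion}\label{sec:discussion}
The proof explains why the symmetrized KL divergence suits CAVI. Up to a
constant, the logarithm of an update is linear in the other block, and the
symmetrized divergence pairs that logarithm with a signed density of total mass
zero. The constant drops out, and what is left is exactly $\Delta_n$.

The objective $F$ enters the proof of Theorem~\ref{thm:main} only through the
fixed point equation \eqref{eq:fixed}. The theorem therefore remains true with
any fixed point in place of $q^\star$, provided $\GC(\pi_n)$ is computed at that
point. One need not know beforehand that the point is a global minimizer.

\end{document}
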